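\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1.2in]{geometry}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exa}[thm]{Example}
\newtheorem{alg}[thm]{Algorithm}
\newcommand{\ip}[2]{\langle #1,#2 \rangle}
\newcommand{\pf}{\noindent{\bf Proof\ \ }}
\newcommand{\finpf}{\hfill$\Box$\bigskip}
\newcommand{\R}{{\mathbf R}}
\newcommand{\X}{{\mathbf X}}
\newcommand{\OO}{{\mathbf O}}
\newcommand{\g}[1]{\mathbin{\#_{#1}}}

\begin{document}
\title{Convergence rates for means in CAT(0) cubical complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard method for the mean of finitely many points in a Hadamard space steps along geodesics toward each point in turn. We find its exact worst-case rate in finite CAT(0) cubical complexes of dimension $D \ge 2$. The error after $n$ cycles has order $n^{-\alpha_D}$, where $\alpha_D = 2^{D-1}/(2^D-1)$, and this order is attained by phylogenetic trees with $D+3$ leaves. For each $K$, we also exhibit a fixed set of at most four points, in dimension $3K$, on which no method that interpolates along geodesics improves on the order $n^{-\alpha_K}$. The same barrier holds for medians, circumcenters and intersections of balls.
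\end{abstract}

\section{Introduction: averaging along geodesics}
The mean of points $a_1,\ldots,a_m$ in a Hadamard space minimizes the sum of the squared distances to them. It is usually approximated by the {\em inductive mean}, whose $j$th step moves a fraction $1/j$ of the way toward one of the points. For points sampled at random, Sturm \cite{sturm} bounded the root mean square error after $n$ steps by $O(n^{-1/2})$, which is sharp even on the real line. For points taken in cyclic order, convergence was proved by Holbrook \cite{holbrook} for positive-definite matrices, by Ba\v{c}\'ak \cite{bacak} (for the closely related cyclic proximal point method) in locally compact spaces, and by Lim and P\'alfia \cite{lim-palfia} in general. The last of these gives the error bound $O(n^{-1/2})$. In Euclidean space, however, the cyclic error is $O(n^{-1})$.

Goodwin, Lewis, L\'opez-Acedo and Nicolae \cite{source} studied this problem in CAT(0) cubical complexes, a setting that covers the space of phylogenetic trees \cite{billera}. Judging methods of the above kind to be inevitably slow, they replaced them by cutting plane algorithms that work in the coordinates of individual cells. Their evidence was a Euclidean example with error of order $n^{-1}$, together with experiments. Two questions result. How slow is the cyclic method in these spaces? And is the passage to coordinates necessary, or could a better use of geodesics converge linearly?

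We answer both. In dimension $D \ge 2$, the worst-case error of the cyclic method has order exactly $n^{-\alpha_D}$, where
\[
\alpha_D ~=~ \frac{2^{D-1}}{2^D-1}, \qquad \mbox{so} \qquad
\alpha_1 = 1, \quad \alpha_2 = \frac23, \quad \alpha_3 = \frac47, \quad \alpha_4 = \frac{8}{15}, \quad \ldots
\]
(Theorem \ref{rate}). Thus the general bound $n^{-1/2}$ is never the true asymptotic rate in a finite cubical complex, while the Euclidean rate already fails in dimension two. Tree space realizes the worst case in every dimension.

For the second question, we allow any method that starts from the given points and repeatedly picks points on geodesics between points already constructed. We find a single instance in dimension $3K$ on which all such methods have error at least a constant times $n^{-\alpha_K}$, for every $n$ (Theorem \ref{barrier}). The case $K=1$ consists of three trees with six leaves. On these instances, cutting planes reach accuracy $\epsilon$ after computing $O(\log(1/\epsilon))$ geodesics, whereas interpolation needs a number of order at least $\epsilon^{-1/\alpha_K}$. That exponent approaches $2$ as $K$ grows.

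The oracle lower bounds of \cite{criscitiello-boumal,criscitiello} are of a different kind. They concern general convex functions on hyperbolic space, chosen in the light of the required accuracy. Here the space and the points are fixed, and constants may depend on both.

\section{Cubical complexes and orthant spaces}
We follow the terminology of \cite{bridson}. In a Hadamard space $(\X,d)$, write $x \g{t} y$ for the point a fraction $t$ of the way along the geodesic $[x,y]$. Then
\begin{align}
d^2(z, x \g{t} y) &\le (1-t)d^2(z,x) + t\,d^2(z,y) - t(1-t)d^2(x,y), \label{cat} \\
d(x \g{t} y, x' \g{t} y') &\le (1-t)d(x,x') + t\,d(y,y'). \label{busemann}
\end{align}
Given points $a_i$ and weights $\lambda_i > 0$ with sum one, the {\em mean} $b$ is the minimizer of the convex function $F = \sum_i \lambda_i d^2(\cdot,a_i)$. It satisfies
\begin{equation} \label{variance}
F(x) \ge F(b) + d^2(x,b) \qquad \mbox{and} \qquad d(b,b') \le \sum_i \lambda_i d(a_i,a'_i),
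\end{equation}
where $b'$ is the mean of any other points $a'_i$ with the same weights \cite[Proposition 4.4 and Theorem 6.3]{sturm}. For $0<s<1$, the triangle and Cauchy--Schwarz inequalities give
\begin{equation} \label{shorten}
d^2(y,a) ~\le~ \frac1s\, d^2(y, x \g{s} a) + (1-s)d^2(x,a),
\end{equation}
with equality when $y=x$. Taking $x=b$ shows that $b$ is also the mean of the points $b \g{s} a_i$.

Now let $E$ be a finite set of coordinates, some pairs of which are declared to {\em conflict}. The corresponding {\em orthant space} $\OO$ consists of the vectors in $\R^E_+$ whose support contains no conflicting pair. With the path metric induced by the Euclidean norm $|\cdot|$, it is a Hadamard space, by Gromov's link condition. Its dimension is the largest size of a support. Setting some fixed coordinates to zero is a nonexpansive retraction, so coordinate subspaces of $\OO$ are convex. The truncation $\OO \cap [0,1]^E$ is also convex, and is a finite CAT(0) cubical complex. After rescaling, it contains any given bounded subset of $\OO$.

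Conversely, a finite CAT(0) cubical complex can be realized as a subcomplex of a unit cube, with any chosen vertex at the origin \cite{ardila}. The union of the cells containing that vertex is convex, and is a truncated orthant space \cite[Section 3]{hayashi}. It includes all points whose coordinates are less than one. Any given point has all its coordinates at most $\frac12$ for a suitable choice of vertex. Hence {\em every ball of radius less than $\frac12$ lies in a convex truncated orthant space}.

\begin{exa}[Tree space] \label{trees}
{\rm
A {\em split} of a set of $\ell$ leaves is a partition into two parts, each of size at least two. We name it by either part. Two splits conflict if all four intersections of their parts are nonempty. The resulting orthant space, of dimension $\ell-3$, is the tree space of \cite{billera}.

Every orthant space is a coordinate subspace of a tree space. Indeed, take one leaf for each conflicting pair, two private leaves for each coordinate, and two further leaves. Represent a coordinate $e$ by the split consisting of its private leaves and the pairs containing $e$. Two such splits conflict exactly when the coordinates do.
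}
\end{exa}

The next lemma restates the description of geodesics in \cite{owen-provan,miller}. We include a short proof. For a path $\gamma$, the {\em jump} at time $\tau$ is the vector $j = \gamma'(\tau+) - \gamma'(\tau-)$, and $\tau$ is a {\em breakpoint} if $j \ne 0$.

\begin{lem}[Geodesics] \label{geodesics}
Along a constant-speed geodesic $\gamma \colon [0,1] \to \OO$, each coordinate is the positive part of an affine function. At a breakpoint, therefore, $j \ge 0$, and each coordinate with $j_e>0$ either dies or is born. Furthermore, there are masses $m_{ef} \ge 0$, indexed by the conflicting pairs in which $e$ dies and $f$ is born, such that
\[
\sum_f m_{ef} = j_e^2 \qquad \mbox{and} \qquad \sum_e m_{ef} = j_f^2 .
\]
\end{lem}

\pf
Let $x=\gamma(0)$ and $a=\gamma(1)$. The geodesic uniquely minimizes the energy $\sum_e \int (\gamma_e')^2$ among paths from $x$ to $a$. On a closed interval where $\gamma_e>0$, we can replace $\gamma_e$ by its affine interpolant without leaving $\OO$. Hence $\gamma_e$ is affine on each component of $\{\gamma_e>0\}$, and each component contains $0$ or $1$. If both $x_e$ and $a_e$ are positive, then $e$ conflicts with no coordinate that $\gamma$ uses, so $\gamma_e$ is affine throughout. This proves the first claim.

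A coordinate $e$ dying at time $\tau$ has energy $x_e^2/\tau$, and a coordinate $f$ born then has energy $a_f^2/(1-\tau)$. Take any set $I$ of coordinates dying at $\tau$, and let $J$ consist of those born at $\tau$ that conflict with a member of $I$. Slightly delaying all these deaths and births keeps the path in $\OO$, so differentiating the energy gives $\sum_I j_e^2 \le \sum_J j_f^2$. The same holds with time reversed. The masses therefore exist, by the supply--demand theorem \cite{gale}.
\finpf

For $x,a \in \OO$, define $\ip{x}{a} = \frac12\big(|x|^2+|a|^2-d^2(x,a)\big)$, and write $x \cdot a$ for the Euclidean inner product.

\begin{lem}[A formula for the distance] \label{formula}
We have $\ip{x}{a} = x \cdot a - N(x,a)$, where
\[
N(x,a) ~=~ \max \Big\{ \sum_{e,f} \xi_{ef}\zeta_{ef} ~:~ \sum_f \xi_{ef}^2 \le x_e^2 ~\mbox{ and }~ \sum_e \zeta_{ef}^2 \le a_f^2 \Big\},
\]
the matrices $\xi,\zeta \ge 0$ being supported on ordered conflicting pairs. In particular, $\ip{\cdot}{a}$ is positively homogeneous.
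\end{lem}

\pf
Along $[x,a]$, let $t_e \in (0,1]$ be the death time of each coordinate $e$ used by $x$ but not $a$, and let $t_f \in [0,1)$ be the birth time of each $f$ used by $a$ but not $x$. Since the energy equals $d^2(x,a)$,
\[
x \cdot a - \ip{x}{a} ~=~ \frac12 \sum_e \frac{1-t_e}{t_e}\,x_e^2 + \frac12 \sum_f \frac{t_f}{1-t_f}\,a_f^2 .
\]
If $e$ and $f$ conflict, then $t_e \le t_f$, so their two coefficients have product at least one. The arithmetic--geometric mean inequality shows that the right side is at least $N(x,a)$. Equality follows by setting $\xi_{ef} = \tau\sqrt{m_{ef}}$ and $\zeta_{ef} = (1-\tau)\sqrt{m_{ef}}$ at each breakpoint $\tau$.
\finpf

\section{The cyclic method}
We study the following procedure.

\begin{alg}[Cyclic method for the mean] \label{cyclic}
{\rm
\begin{algorithmic}
\STATE
\STATE {\bf input:} initial point $x \in \X$, step sizes $t_{n,i} \in [0,1]$
\FOR{$n = 1,2,3,\ldots$}
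\FOR{$i = 1,\ldots,m$}
\STATE $x = x \g{t_{n,i}} a_i$
\ENDFOR
\STATE $x_n = x$ \hfill \% {\em iterate after $n$ cycles}
\ENDFOR
\end{algorithmic}
}
\end{alg}

\noindent
We assume, for some constant $c \ge 1$, that
\begin{equation} \label{steps}
t_{n,i} ~=~ \frac{c\lambda_i}{n} + O(n^{-2}).
\end{equation}
The inductive mean is the case $\lambda_i = 1/m$ and $t_{n,i} = 1/((n-1)m+i)$. The cyclic proximal point method of \cite{bacak}, with proximal parameters $c/(2n)$, also satisfies (\ref{steps}).

\begin{thm}[The exact rate] \label{rate}
Let $D \ge 2$.
\begin{enumerate}
\item[{\rm (a)}]
In a finite CAT(0) cubical complex or an orthant space of dimension at most $D$, consider any points and weights, with mean $b$. From any initial point, Algorithm \ref{cyclic} with step sizes {\rm (\ref{steps})} satisfies $d(x_n,b) = O(n^{-\alpha_D})$.
\item[{\rm (b)}]
In the tree space with $D+3$ leaves, there is a list of $4D-2$ trees whose inductive means satisfy $\liminf_n n^{\alpha_D} d(x_n,b) > 0$.
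\end{enumerate}
\end{thm}

We prove part (a) in the next section. The example for part (b) shows where the exponent comes from.

\begin{exa}[A cascade of errors] \label{cascade}
{\rm
On the leaves $0,1,\ldots,D+2$, consider the splits
\[
u_k = \{0,\ldots,k\} \quad (1 \le k \le D), \qquad v_1 = \{1,2\}, \qquad v_k = \{k-1,k+1\} \quad (2 \le k \le D),
\]
each identified with its unit vector. Among $u_1,\ldots,u_D$, the split $v_1$ conflicts only with $u_1$, and for $k \ge 2$ the split $v_k$ conflicts only with $u_{k-1}$ and $u_k$. In addition, $v_1$ conflicts with $v_k$ exactly when $k$ is $2$ or $3$. Let $P$ denote the block $u_2,v_2,\ldots,u_D,v_D$. Our list, of length $m=4D-2$, is
\[
u_1,~P,~v_1,~P.
\]
The map $x \mapsto (x_{u_k}-x_{v_k})_{k=1}^D$ is nonexpansive into $\R^D$, and sends the list to unit vectors with sum zero. Hence $F \ge 1 = F(0)$, so the mean is the origin.

Let $S$ be the current iterate multiplied by the number of steps taken. Consider a step toward a split $e$. The splits involved span the product of an orthant with a second space, formed by gluing the $e$-axis at the origin to the orthant of those splits that conflict with $e$. Thus, if nothing in $S$ conflicts with $e$, the step adds one to $S_e$. If the conflicting part of $S$ has norm $R \ge 1$, the step multiplies that part by $1-1/R$ and fixes the rest.

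By induction, $S$ uses only the splits $v_1,u_1,\ldots,u_D$. These span a flat region, with coordinates $s_1 = S_{u_1}-S_{v_1} \in \R$ and $s_k = S_{u_k} \ge 0$ for $k \ge 2$. The steps toward $u_1$ and $v_1$ change $s_1$ by $+1$ and $-1$. For $k \ge 2$, let $q$ be the part of $S$, other than $s_k$, that conflicts with $v_k$. The consecutive steps toward $u_k$ and $v_k$ then have the following effect:
\begin{equation} \label{pair}
\mbox{$|q|$ falls by } \sigma = \frac{|q|}{\sqrt{(s_k+1)^2+|q|^2}}, \qquad \mbox{$s_k$ rises by } 1-\sqrt{1-\sigma^2} \ge \frac{\sigma^2}{2}.
\end{equation}
Informally, when $D=2$, the coordinate $s_2$ gains about $s_2^{-2}$ per cycle, so it grows like $n^{1/3}$ and the error is about $n^{-2/3}$. In higher dimensions, each coordinate feeds the next.
}
\end{exa}

\noindent
{\bf Proof of Theorem \ref{rate}(b)}.
Run $n$ cycles in Example \ref{cascade}, and set $r = (|S|+1)/n$ for the final vector $S$. Since $|x_n| = (r-1/n)/m$ and $\alpha_D<1$, it suffices to bound $r$ below by a positive multiple of $n^{-\alpha_D}$. We may therefore assume that $r$ is smaller than any convenient constant. Constants $C$ depend only on $D$.

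Let $U_k$ be the total of the rises of $s_k$ in (\ref{pair}), and let $\sigma_k$ range over the $2n$ corresponding values of $\sigma$. Then $\sum \sigma_k^2 \le 2U_k$. No other steps reduce $s_D$, so $U_D \le rn$. For $3 \le k \le D$, the total reduction of $s_{k-1}$ by the steps toward $v_k$ is at most $\sum \sigma_k \le 2\sqrt{nU_k}$, so $U_{k-1} \le rn + 2\sqrt{nU_k}$. Downward induction gives $U_k \le C r^{2^{k-D}} n$. By averaging, there is one cycle throughout which
\[
\sigma_k ~\le~ \theta_k := C r^{2^{k-D-1}} \qquad (2 \le k \le D).
\]
We may assume $\theta_k \le 1/(16m)$ for all $k$.

Let $M_k$ be the largest value of $s_k$ during that cycle. Before each step toward $v_k$, formula (\ref{pair}) gives $|s_{k-1}| \le |q| \le 2\theta_k M_k$. Since a step changes each coordinate by at most one,
\[
M_{k-1} ~\le~ m + 2\theta_k M_k \qquad (3 \le k \le D).
\]
The values of $s_1$ just before the two steps toward $v_2$ differ by at least $\frac12$: between them come a change of $-1$ and at most two changes of size at most $1/(16m)$. Hence $2\theta_2M_2 \ge \frac14$, so $M_2 \ge 2m$. Inductively, $M_k \ge M_{k-1}/(4\theta_k) \ge 2m$. Consequently
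\[
rn ~\ge~ M_D ~\ge~ \frac{1}{C\,\theta_2\cdots\theta_D} ~\ge~ \frac{1}{C}\, r^{-(1-2^{1-D})} .
\]
As $2-2^{1-D} = 1/\alpha_D$, the result follows.
\finpf

\section{Periodic orbits}
To prove the upper bound, we first freeze the step sizes. For $0<h \le 1$, set
\[
\Lambda_i = \lambda_1+\cdots+\lambda_i, \qquad t_i(h) = \frac{h\lambda_i}{1+h\Lambda_i},
\]
and let $T_h$ denote one cycle with these steps. By (\ref{busemann}), $T_h$ is a contraction with factor $\prod_i (1-t_i(h)) = 1/(1+h)$. There is thus a unique sequence satisfying
\[
p_i ~=~ p_{i-1} \g{t_i(h)} a_i \quad (1 \le i \le m), \qquad p_m = p_0.
\]
We call it the {\em $h$-orbit}, and the union of the segments $[p_{i-1},p_i]$ its {\em loop}. The loop lies in every closed convex set containing the points $a_i$. On the real line, the equations $(1+h\Lambda_i)p_i = (1+h\Lambda_{i-1})p_{i-1} + h\lambda_i a_i$ telescope, so $p_0$ is exactly the mean.

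Our plan is to exploit that exactness one coordinate at a time. The first tool handles orbits having no large coordinate.

\begin{lem} \label{norm}
In an orthant space, the mean satisfies $|b| \le |p_0|$.
\end{lem}

\pf
Inequality (\ref{cat}) gives
\[
(1+h\Lambda_i)d^2(y,p_i) ~\le~ (1+h\Lambda_{i-1})d^2(y,p_{i-1}) + h\lambda_i d^2(y,a_i).
\]
Summing shows $d^2(y,p_0) \le F(y)$ for all $y$. The function $t \mapsto F(tb)$, for $t \ge 0$, is a quadratic with leading coefficient $|b|^2$, minimized at $t=1$. Hence
\[
(t|b|-|p_0|)^2 ~\le~ F(tb) ~=~ t^2|b|^2 - 2t|b|^2 + F(0).
\]
Now let $t \to \infty$.
\finpf

The second tool separates one coordinate $e$ from the others. Let $\OO' = \{x \in \OO : x_e=0\}$, and let $Z$ consist of those points of $\OO$ that use no coordinate conflicting with $e$. Then $Z$ is the product of $\R_+$ with a coordinate subspace of $\OO'$. Writing its points as $y=(y_e,y')$, we can regard $Z$ as a convex subset of both $\OO$ and $\R \times \OO'$, with the same metric.

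\begin{lem}[Splitting a distance function] \label{split}
For any $x \in Z$ and $a \in \OO$, there is a point $\hat a = (\beta,a') \in \R \times \OO'$ with $|\hat a| = |a|$ such that
\[
d(y,\hat a) ~\le~ d(y,a) \qquad \mbox{for all } y \in Z,
\]
with equality when $y$ is a positive multiple of $x$.
\end{lem}

\pf
Let $(\xi,\zeta)$ attain $N(x,a)$ in Lemma \ref{formula}, and let $\nu$ be the norm of row $e$ of $\zeta$. Define
\[
\beta = a_e - \nu, \qquad a'_f = \sqrt{a_f^2 - \zeta_{ef}^2} \quad (f \ne e).
\]
If $a_e>0$, then $a$ uses nothing conflicting with $e$, so $\nu=0$. Hence $|\hat a| = |a|$.

For $y \in Z$ we have $y \cdot a = y_ea_e + y' \cdot a'$, because $a'_f = a_f$ whenever $f \ne e$ and $y_f>0$. Moreover,
\[
N(y,a) ~\ge~ y_e\nu + N(y',a').
\]
To see this, take matrices attaining $N(y',a')$. Their rows $e$ contribute nothing, and we replace them by $y_e\zeta_{e\cdot}/\nu$ and $\zeta_{e\cdot}$ respectively (or by zero if $\nu=0$). For $y=x$ the reverse inequality also holds: in $(\xi,\zeta)$, row $e$ contributes at most $x_e\nu$, column $e$ contributes nothing since $x \in Z$, and the remaining entries are feasible for $N(x',a')$.

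We deduce $\ip{y}{a} \le y_e\beta + \ip{y'}{a'}$, with equality at $x$, and hence on its ray. This is the claim.
\finpf

We can now trade distance from the orbit against excess in the objective.

\begin{prop} \label{tradeoff}
For each integer $k \ge 1$ there is a constant $C_k$ with the following property. In any orthant space, consider points with $|a_i| \le 1$, and suppose that every point on the loop of their $h$-orbit has at most $k$ nonzero coordinates. Then for each $\eta \in (0,1]$, some point $y$ satisfies
\[
d(y,p_0) ~\le~ C_k\, h\,\eta^{1-2^{k-1}} \qquad \mbox{and} \qquad F(y) ~\le~ F(b) + C_k\, h\,\eta .
\]
\end{prop}

\pf
The loop lies in the unit ball, so $d(p_{i-1},a_i) \le 2$ and the loop has length at most $2h$. Put $z = h\eta^{1-2^{k-1}} \ge h$. Let $e$ be a largest coordinate of $p_0$, with value $\rho$. By Lemma \ref{norm},
\begin{equation} \label{near}
d(b,p_0) ~\le~ 2|p_0| ~\le~ 2\sqrt{k}\,\rho .
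\end{equation}
If $\rho \le 8z$, we can therefore take $y=b$. So assume $\rho>8z$.

Put $s=\rho/4$, so that $t_i(h) < s < 1$, and let $y_i = p_{i-1} \g{s} a_i$. On the segment $[p_{i-1},y_i]$, coordinate $e$ is at least $\rho-2h-2s>0$, so the segment lies in $Z$. Apply Lemma \ref{split} to $p_{i-1}$ and $a_i$, obtaining $\hat a_i = (\beta_i,a'_i)$. Since
\[
d(p_{i-1},y_i) + d(y_i,\hat a_i) ~\le~ d(p_{i-1},a_i) ~=~ d(p_{i-1},\hat a_i),
\]
we have $y_i = p_{i-1} \g{s} \hat a_i$. Thus $(p_i)$ is also the $h$-orbit of the points $\hat a_i$ in $\R \times \OO'$. Its real component is the $h$-orbit of the numbers $\beta_i$, whose mean is therefore $\rho$. Its other component $(p'_i)$ is the $h$-orbit of the points $a'_i$, and points on that loop have at most $k-1$ nonzero coordinates. The function $\hat F = \sum_i \lambda_i d^2(\cdot,\hat a_i)$ satisfies $\hat F \le F$ on $Z$.

Suppose $k=1$. Then all $p'_i$ vanish, and hence so do all $a'_i$. Thus $p_0$ minimizes $\hat F$. It is a positive multiple of each $p_{i-1}$, so $F(p_0) = \hat F(p_0)$. Hence $p_0$ minimizes $F$ over its neighborhood $Z$, and so $p_0=b$. Take $y=b$.

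For $k \ge 2$ we use induction. Put $z' = h\eta^{1-2^{k-2}}$, and note
\[
h \le z' \le z \qquad \mbox{and} \qquad (z')^2/z = h\eta .
\]
The inductive hypothesis in $\OO'$ gives a point $\hat y = (\rho,w)$ with
\[
d(\hat y,p_0) \le C_{k-1}z' \qquad \mbox{and} \qquad \hat F(\hat y) \le \min \hat F + C_{k-1}h\eta .
\]
Obtain $y \in Z$ from $\hat y$ by setting to zero the coordinates that conflict with $e$. This retraction is nonexpansive and fixes $p_0$ and each $y_i$. In particular $d(y,p_0) \le C_{k-1}z$. Applying (\ref{shorten}) in $\OO$, and then (\ref{cat}) in $\R \times \OO'$, we find
\[
d^2(y,a_i) ~\le~ \frac1s\, d^2(\hat y,y_i) + (1-s)d^2(p_{i-1},\hat a_i) ~\le~ d^2(\hat y,\hat a_i) + \frac1s\, d^2(\hat y,p_{i-1}).
\]
Since $s>z$, the last term is at most $(C_{k-1}+2)^2h\eta$. Summing with the weights $\lambda_i$ gives
\[
F(y) ~\le~ \inf_Z F + C'h\eta, \qquad \mbox{where } C' = C_{k-1}+(C_{k-1}+2)^2.
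\]

Finally, (\ref{near}) shows $d(y,b) \le L\rho$, where $L = C_{k-1}+2\sqrt{k}$. Since $y_e=\rho$, the point $y \g{1/(2L)} b$ has positive coordinate $e$, and so lies in $Z$. Convexity of $F$ now implies
\[
F(y)-F(b) ~\le~ 2L\big(F(y) - F(y \g{1/(2L)} b)\big) ~\le~ 2LC'h\eta ,
\]
completing the induction.
\finpf

\begin{cor}[The error of an orbit] \label{orbit}
In a finite CAT(0) cubical complex of dimension at most $D$, the $h$-orbit satisfies $d(p_0,b) \le Ch^{\alpha_D}$. The constant depends only on $D$ and the diameter.
\end{cor}

\pf
First consider points in the unit ball of an orthant space of dimension at most $D$. Proposition \ref{tradeoff} and (\ref{variance}) give
\[
d(p_0,b) ~\le~ C_D\, h\,\eta^{1-2^{D-1}} + \sqrt{C_D\, h\,\eta}.
\]
For $\eta = h^{1/(2^D-1)}$, both terms are multiples of $h^{\alpha_D}$.

In general, let $\Delta \ge 1$ bound the diameter, and put $s = 1/(8\Delta)$. We may assume $h \le s$. Define
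\[
s_i ~=~ \frac{t_i(h)}{t_i(h/s)} ~=~ \frac{s+h\Lambda_i}{1+h\Lambda_i} ~\in~ [s,s+h], \qquad y_i ~=~ p_{i-1} \g{s_i} a_i .
\]
Then $(p_i)$ is the $(h/s)$-orbit of the points $y_i$. All these points lie within $3s\Delta < \frac12$ of $p_0$, and hence in a convex truncated orthant space, where norms are at most $\sqrt{D}$. After rescaling, the first case shows that the mean $b'$ of the points $y_i$ satisfies $d(p_0,b') \le Ch^{\alpha_D}$.

Recall that $b$ is the mean of the points $b \g{s} a_i$. By (\ref{busemann}), each of them is within $2h\Delta + (1-s)d(p_0,b)$ of the corresponding $y_i$. By (\ref{variance}), the same quantity bounds $d(b,b')$. Hence $s\,d(p_0,b) \le Ch^{\alpha_D} + 2h\Delta$.
\finpf

It remains to show that the iterates keep up with the orbits as $h$ shrinks. We use a device from stochastic games, where bounded variation of discounted fixed points is derived from semialgebraicity and then used to control iterates \cite{neyman,bolte}.

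\bigskip
\noindent
{\bf Proof of Theorem \ref{rate}(a)}.
By truncation and rescaling, we need only consider a finite complex, realized inside a unit cube. Cells are convex, so every geodesic is a chain of boundedly many segments, each in a cell. By the Tarski--Seidenberg theorem, $d$ is therefore semialgebraic. So too are the operation $(x,y,t) \mapsto x \g{t} y$ and the fixed point $p(h)$ of $T_h$, as a function of $h$. By the monotonicity theorem \cite[Chapter 3]{dries}, on some interval $(0,h_0)$ the curve $p$ lies in one cell and has monotone coordinates. Its limit at zero is $b$. Writing $q_n = p(c/n)$, Corollary \ref{orbit} gives, for large $n$,
\[
\sum_{l \ge n} d(q_l,q_{l+1}) ~\le~ \|q_n-b\|_1 ~=~ O(n^{-\alpha_D}).
\]

By (\ref{steps}), $x_n$ is within $O(n^{-2})$ of $T_{c/n}(x_{n-1})$. Hence the distances $e_n = d(x_{n-1},q_n)$ satisfy
\[
e_{n+1} ~\le~ \frac{n}{n+c}\,e_n + \epsilon_n, \qquad \mbox{where } \epsilon_n \ge 0 \mbox{ and } \sum_{l \ge n}\epsilon_l = O(n^{-\alpha_D}).
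\]
Iterating gives $e_n \le Cn^{-c}\big(1+\sum_{l<n} l^c\epsilon_l\big)$. Since $c>\alpha_D$, grouping the terms in dyadic blocks bounds the sum by $O(n^{c-\alpha_D})$. Thus $e_n = O(n^{-\alpha_D})$, and the result follows.
\finpf

\section{A barrier for all geodesic methods}
For a finite set $A$ in a Hadamard space, define
\[
G_0(A) = A, \qquad G_{n+1}(A) ~=~ \bigcup_{x,y \in G_n(A)} [x,y].
\]
A {\em geodesic method} starts from $A$ and, in each round, adds points on geodesics between points it already has. Whatever its selection rule, and however many points it adds per round, its output after $n$ rounds lies in $G_n(A)$.

\begin{thm}[Geodesic methods are slow] \label{barrier}
For each $K \ge 1$, an orthant space of dimension $3K$ contains a set $A$ of at most four points whose mean $b$ satisfies
\[
d(x,b) ~\ge~ c_K\, n^{-\alpha_K} \qquad \mbox{for all } n \ge 1 \mbox{ and } x \in G_n(A),
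\]
with a constant $c_K>0$. The same instance lies in a tree space and, after rescaling, in a finite CAT(0) cubical complex of dimension $3K$.
\end{thm}

We begin with the case $K=1$, from which the others are built.

\begin{exa}[An octant with three flaps] \label{flaps}
{\rm
Take coordinates $u_i,v_i$ for $i=0,1,2$, where $v_i$ conflicts with $u_{i'}$ and $v_{i'}$ whenever $i' \ne i$. The space is an octant with a quadrant attached along each axis. Let $a_i$ have nonzero coordinates $u_i=\sqrt2$ and $v_i=1$. These points are trees with six leaves, via the splits
\[
u_0 = \{1,2\},~~ u_1 = \{3,4\},~~ u_2 = \{5,6\},~~ v_0 = \{3,5\},~~ v_1 = \{1,5\},~~ v_2 = \{1,3\}.
\]
}
\end{exa}

For general $K$, take a copy $u_i^k,v_i^k$ of these coordinates at each {\em level} $k=1,\ldots,K$, and add the following conflicts between levels:
\begin{itemize}
\item $v_i^k$ conflicts with $u_{i'}^l$ whenever $l<k$ and $i' \ne i$;
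\item $v_2^k$ conflicts with $u_2^{k-1}$.
\end{itemize}
The dimension is $3K$. For $i=0,1$, the point $a_i$ has nonzero coordinates $u_i^k=\sqrt2$ and $v_i^k=1$ at every level. The point $a_2$ has nonzero coordinates $u_2^k=\sqrt2$ and $v_2^k=1$ at the odd levels. The point $a_3$, omitted when $K=1$, has them at the even levels. These points form $A$. Thus at each level exactly three points are nonzero, and they form a copy of Example \ref{flaps}. Below we treat coordinates as linear functions, and read their subscripts modulo $3$.

\begin{lem} \label{origin}
Every point $x$ satisfies $\sum_{a \in A}\ip{x}{a} \le 0$, strictly so if some $v_i^k(x)$ is positive. In particular, the mean of $A$ is the origin.
\end{lem}

\pf
Let $n_i^k$ be the norm of the part of $x$ at level $k$ with subscripts other than $i$. In Lemma \ref{formula}, pair that part with the coordinate $v_i^k$ of the relevant point $a$. We obtain
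\[
\sum_{a \in A}\ip{x}{a} ~\le~ \sum_k \sum_i \big(\sqrt2\,u_i^k(x) + v_i^k(x) - n_i^k\big).
\]
If $x$ uses no $v_i^k$ at level $k$, the inner sum is nonpositive, since $\sqrt2\,n_i^k \ge u_{i+1}^k(x)+u_{i+2}^k(x)$. Otherwise $x$ uses just one subscript at that level, with values $u \ge 0$ and $v>0$. The inner sum is then $\sqrt2\,u+v-2\sqrt{u^2+v^2}<0$.
\finpf

In the following proof we read a construction backwards, as a random walk from its output to $A$. This is a discrete form of the link between barycenters and martingales in \cite{emery}, and our use of positive parts is modeled on Tanaka's formula. No result from probability theory is needed.

\bigskip
\noindent
{\bf Proof of Theorem \ref{barrier}}.
The last assertion follows from Example \ref{trees} and truncation. For the main claim, suppose $x \in G_n(A)$ and $|x| \le r$. It suffices to show, for all sufficiently small $r>0$, that $n$ is at least a constant times $r^{-1/\alpha_K}$. Constants depend only on $K$. Put
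\[
r_k ~=~ r^{2^{k-K}} \qquad (0 \le k \le K).
\]

\medskip
\noindent
{\em Step 1: a measure on breakpoints.}
Represent $x$ as the root of a complete binary tree of depth $n$, with leaves in $A$. Each internal node is a point $\gamma(t)$ on the geodesic $\gamma$ between its children. Descend from the root, choosing $\gamma(0)$ with probability $1-t$ and $\gamma(1)$ with probability $t$. Let $\pi$ be the probability of reaching a given node, and $\mu_a$ the probability of ending at $a \in A$. The values $\pi$ at internal nodes have sum $n$.

For a continuous piecewise linear function $g$ on $[0,1]$, put
\[
\delta_t g ~=~ (1-t)g(0)+t\,g(1)-g(t) ~=~ \sum_\tau \Gamma(t,\tau)\big(g'(\tau+)-g'(\tau-)\big),
\]
where $\Gamma(t,\tau) = \min\{t,\tau\}(1-\max\{t,\tau\})$. For a piecewise linear function $\psi$ of the coordinates, the sum over internal nodes telescopes:
\begin{equation} \label{telescope}
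\sum \pi\,\delta_t(\psi \circ \gamma) ~=~ \sum_a \mu_a\psi(a) - \psi(x).
\end{equation}
Give each breakpoint $\tau$ of each node's geodesic the weight $\pi\Gamma(t,\tau)$, and write $\int$ for the resulting weighted sum. Each breakpoint has a {\em position} $\gamma(\tau)$ and a jump $j \ge 0$. For linear $L$, equation (\ref{telescope}) reads
\begin{equation} \label{linear}
\int L(j) ~=~ \sum_a \mu_aL(a) - L(x).
\end{equation}
In particular, $\int |j| \le C$.

Now let $W$ be affine, with linear part $W'$, and nonpositive on $A$. Along a geodesic, the slope of the positive part $W^+$ jumps by $W'(j)$ where $W>0$, and by a nonnegative amount elsewhere. Applying (\ref{telescope}) to $W^+$ gives
\begin{equation} \label{tanaka}
\int_{W>0} W'(j) ~\le~ 0,
\end{equation}
where the condition $W>0$ refers to the position.

\medskip
\noindent
{\em Step 2: the shape of the jumps.}
Fix a breakpoint, with masses as in Lemma \ref{geodesics}. Let $\epsilon_k^2$ be the total mass on pairs joining a level at most $k$ to a level above $k$. Thus $\epsilon_K=0$. At level $k$, put $\phi_i = v_i^k(j)$ and write
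\[
\phi_i^2 ~=~ p_i^2+q_i^2+w_i^2 \qquad (p_i,q_i,w_i \ge 0),
\]
where $p_i^2$ and $q_i^2$ are the masses joining $v_i^k$ to $u_{i+1}^k$ and $u_{i+2}^k$, and $w_i^2$ is the remaining mass at $v_i^k$. In every conflict between different levels, the higher member is a $v$-coordinate. Hence
\begin{equation} \label{leak}
\epsilon_{k-1}^2 ~\le~ \epsilon_k^2 + \sum_i w_i^2 .
\end{equation}
Since the three coordinates $v_i^k$ conflict, at most one dies and at most one is born. So each $u_i^k$ shares positive mass with at most one of them, and its other mass goes to higher levels. Therefore
\begin{equation} \label{ujump}
0 ~\le~ u_i^k(j) - p_{i-1} - q_{i-2} ~\le~ \epsilon_k .
\end{equation}
Define a linear function $S_k$, vanishing on $A$, and a number $\kappa_k \ge 0$, by
\[
S_k = \sum_i \big(u_i^k - \sqrt2\,v_i^k\big), \qquad \kappa_k = \sum_i \big(\sqrt2\,\phi_i - p_i - q_i\big).
\]
By (\ref{ujump}),
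\begin{equation} \label{sjump}
-\kappa_k ~\le~ S_k(j) ~\le~ 3\epsilon_k - \kappa_k .
\end{equation}
We also have $0 \le \sqrt2\,\phi_i-p_i-q_i \le \min\{\kappa_k,\sqrt2\,\phi_i\}$ and
\[
(p_i-q_i)^2 + 2w_i^2 ~=~ 2\phi_i^2-(p_i+q_i)^2 ~\le~ 2\sqrt2\,\phi_i\kappa_k .
\]
It follows that
\begin{equation} \label{shape}
w_i + \big|p_i-\phi_i/\sqrt2\,\big| + \big|q_i-\phi_i/\sqrt2\,\big| ~\le~ C\sqrt{|j|\,\kappa_k}.
\end{equation}

From (\ref{linear}) and (\ref{sjump}) we get $\int\kappa_k \le Cr+3\int\epsilon_k$. From (\ref{leak}), (\ref{shape}) and the Cauchy--Schwarz inequality we get $\int\epsilon_{k-1} \le \int\epsilon_k + C(\int\kappa_k)^{1/2}$. Downward induction yields
\begin{equation} \label{budget}
\int\epsilon_k + \int\kappa_k ~\le~ Cr_k \qquad (1 \le k \le K).
\end{equation}
Combining (\ref{ujump}), (\ref{shape}) and (\ref{budget}), we conclude
\begin{equation} \label{standard}
\int \Big| \sqrt2\,u_i^k(j) - v_{i+1}^k(j) - v_{i+2}^k(j) \Big| ~\le~ Cr_0 .
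\end{equation}

By (\ref{linear}) and (\ref{standard}), among the three points that are nonzero at level $k$, each probability $\mu_a$ is within $Cr_0$ of the average of the other two. Since $a_0$ is nonzero at every level, all $\mu_a$ are within $Cr_0$ of $1/|A|$. From now on write $\phi = v_2^1(j)$. By (\ref{linear}), for small $r$,
\begin{equation} \label{total}
\int\phi ~\ge~ \frac15 .
\end{equation}

\medskip
\noindent
{\em Step 3: where the jumps occur.}
We show that much of the total (\ref{total}) comes from positions where $S_1$ is very small. Define
\[
M_k ~=~ \frac13\Big(2\sqrt2\,u_0^k + \sqrt2\,u_1^k - v_0^k - 2v_1^k\Big) \quad (1 \le k \le K), \qquad M_{K+1} \equiv 1 .
\]
For $k \le K$, the function $M_k$ equals one at $a_0$ and zero on the rest of $A$, and (\ref{standard}) implies
\begin{equation} \label{mjump}
\int \big|M_k(j)-v_2^k(j)\big| ~\le~ Cr_0 .
\end{equation}
For a constant $B$ to be chosen, the affine functions
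\[
W_k ~=~ S_k + Br_k\,(M_1-M_{k+1}) \qquad (1 \le k \le K)
\]
are nonpositive on $A$.

Suppose $k<K$ and $v_2^{k+1}(j)>0$. By continuity, every coordinate conflicting with $v_2^{k+1}$ vanishes at the position of this breakpoint. There we have $S_k \le 0$, $M_1 \le 0$ and $M_{k+1}=0$, so $W_k \le 0$. Thus $v_2^{k+1}(j)=0$ wherever $W_k>0$. For every $k \le K$, inequalities (\ref{tanaka}), (\ref{sjump}) and (\ref{mjump}) now give
\[
0 ~\ge~ -\int\kappa_k + Br_k\Big(\int_{W_k>0}\phi - Cr_0\Big).
\]
By (\ref{budget}), $\int_{W_k>0}\phi \le C/B + Cr_0$, with $C$ independent of $B$.

Call a breakpoint {\em good} if $W_k \le 0$ at its position for all $k$ and, at level one, $p_2,q_2 \ge \phi/2>0$. By (\ref{shape}), breakpoints failing the second condition contribute at most $Cr_0$ to $\int\phi$. Choosing $B$ large and then $r$ small, we obtain
\begin{equation} \label{good}
\int_{\rm good}\phi ~\ge~ \frac1{10}.
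\end{equation}
At a good breakpoint, $u_0^1$ and $u_1^1$ are either both born or both die. Every $v$-coordinate conflicts with one of them, and so vanishes at the position. There we have $M_1=0$ and $M_k \le S_k$ for $k \le K$. The inequalities $W_k \le 0$ then give $S_K \le Br_K$ and $S_k \le Br_kS_{k+1}$ for $k<K$. Hence, at every good position,
\[
S_1 ~\le~ h := B^K r_1r_2\cdots r_K ~=~ B^K r^{1/\alpha_K}.
\]

\medskip
\noindent
{\em Step 4: counting rounds.}
For each internal node, define functions on $[0,1]$ by
\[
g = (S_1 \circ \gamma - h)^+, \qquad \tilde g(s) = g(s) + \sum_{\tau}\kappa_1(\tau)\,(s-\tau)^+,
\]
summing over the breakpoints of $\gamma$. By (\ref{sjump}), $\tilde g$ is convex, so $\delta_t\tilde g \ge 0$. By (\ref{telescope}) and (\ref{budget}),
\begin{equation} \label{small}
\sum \pi\,\delta_t\tilde g ~\le~ \int\kappa_1 ~\le~ Cr_1 .
\end{equation}

Each geodesic has at most one good breakpoint, since the slope of $v_2^1$ jumps at most once. Suppose that $\tau$ is one. Reversing $\gamma$ if necessary, assume that $u_0^1$ and $u_1^1$ are born at $\tau$. Both are then positive at $\gamma(1)$, so all $v$-coordinates vanish there, and $S_1(\gamma(1)) \ge (1-\tau)\phi$. Since $g(\tau)=0$ and $g(0) \ge 0$,
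\[
\delta_\tau\tilde g ~\ge~ \delta_\tau g ~\ge~ \tau\big((1-\tau)\phi-h\big).
\]
The function $t \mapsto \delta_t\tilde g$ is concave and vanishes at $0$ and $1$. Therefore
\[
\delta_t\tilde g ~\ge~ \frac{\Gamma(t,\tau)}{\tau(1-\tau)}\,\delta_\tau\tilde g ~\ge~ \Gamma(t,\tau)\phi - h .
\]
Multiply by $\pi$ and sum. By (\ref{good}) and (\ref{small}), we get $\frac1{10}-nh \le Cr_1$. For small $r$, we conclude $nB^Kr^{1/\alpha_K} \ge \frac1{20}$, as required.
\finpf

\section{Medians, circumcenters, and intersecting balls}
The barrier extends to the other problems treated in \cite{source}.

\begin{cor}
Let $\hat A$ consist of the unit vectors $\hat a = a/|a|$, for $a$ in the set $A$ constructed above. The origin is the circumcenter of $\hat A$, the only common point of the closed unit balls centered in $\hat A$, and the unique minimizer of the weighted median objective $\sum_a |a|\,d(\cdot,\hat a)$. Its distance from $G_n(\hat A)$ is at least a positive constant times $n^{-\alpha_K}$, for all $n \ge 1$.
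\end{cor}

\pf
By Lemma \ref{origin}, $\sum_a |a|\ip{x}{\hat a} \le 0$ for all $x$. Hence $d^2(x,\hat a) \ge 1+|x|^2$ for some $a$, proving the first two claims. Summing the inequalities $d(x,\hat a) \ge 1-\ip{x}{\hat a}$ with weights $|a|$ shows that the origin is a weighted median. Any other minimizer $x$ would satisfy $\ip{x}{\hat a} = \pm|x|$ for all $a$, and $\sum_a\ip{x}{a}=0$. Some sign would be positive, making $x$ a positive multiple of a point in $A$. That contradicts the strict inequality in Lemma \ref{origin}.

An orthant space is a Euclidean cone, so any two rays from the origin lie in a convex flat sector or form a line \cite[Chapter I.5]{bridson}. For $s,t>0$, each point of $[sx,ty]$ is therefore a multiple of a point of $[x,y]$, by a factor between $s$ and $t$. By induction, each point of $G_n(\hat A)$ is a multiple of a point of $G_n(A)$, by a factor at least $1/\max_a|a|$. Now apply Theorem \ref{barrier}.
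\finpf

When started at a data point, cyclic projection onto balls is a geodesic method. So is the furthest-point method for circumcenters, whose best iterate has error $O(n^{-1/2})$, by the objective bound of Goodwin and Lewis \cite{goodwin-lewis} and strong convexity. The corollary shows that no exponent larger than $\frac12$ holds for all fixed instances in tree spaces, for either method.

One gap remains. Theorem \ref{rate} settles the exponent of the cyclic method in dimension $D$. For the best geodesic method, and $D \ge 3$, our results only place the exponent between $\alpha_D$ and $\alpha_{\lfloor D/3 \rfloor}$, and hence at $\frac12+2^{-\Theta(D)}$. The appendix shows that three is the first dimension in which the sets $G_n(A)$ rule out linear convergence.

\appendix
\section{Appendix: square complexes}
In dimension two, Theorem \ref{rate} gives the cyclic method the worst-case rate $n^{-2/3}$. Suitably chosen geodesics do much better, although the following argument does not say how to choose them without knowing the mean.

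\begin{prop}
Let $A$ be a finite set with mean $b$, in a finite CAT(0) cubical complex of dimension at most two. Then the distance from $b$ to $G_n(A)$ decays at least geometrically.
\end{prop}

\pf
A small ball around $b$ is isometric to a ball in the cone over a finite metric graph, the space of directions, in which every cycle has length at least $2\pi$ \cite[Chapter II.5]{bridson}. Choose $s \in (0,1)$ so that the set $Y = \{b \g{s} a : a \in A\}$ lies in this ball. Its points, counted with multiplicity, have mean $b$.

We claim $b \in G_2(Y)$. If not, the directions of the points of $G_1(Y)$ form a compact connected subgraph in which any two points are at distance less than $\pi$. An embedded arc of length $\pi$ is a shortest path, so the subgraph contains no such arc. It is therefore a tree of intrinsic diameter less than $\pi$, and its center is at distance less than $\pi/2$ from all its points. Moving from $b$ in that direction reduces the distance to every point of $Y$, a contradiction.

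Now take $x \in G_n(A)$. Apply the two rounds of interpolation that produce $b$ from $Y$ to the points $x \g{s} a$ instead. By (\ref{busemann}), the result is a point of $G_{n+3}(A)$ within distance $(1-s)d(x,b)$ of $b$.
\finpf

\end{document}
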